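\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Args}{\mathcal{A}}
\newcommand{\Contexts}{\mathcal{C}}
\newcommand{\Prof}{\mathbb{S}}
\newcommand{\Fam}{\mathbb{L}}

\title{From Outcomes to Audiences: The Stable and Preferred Signatures of Value-Based Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A value-based argumentation framework (VAF) produces one set of extensions per audience. We determine which tuples of extension sets arise in this way under the stable and the preferred semantics. Audiences are strict total orders, and the VAF may use any attack relation and any auxiliary arguments that the chosen audiences never accept. Our criteria extend the signature theorems for a single framework to any number of audiences, and they decide whether a context-dependent argumentation framework (CDAF) has the extensions of any VAF at all. For explicitly listed extensions, the question is NP-complete from two contexts on. Some CDAFs with $n$ arguments are matched only by VAFs with $2^{\Omega(n)}$ arguments, and $2^{O(n)}$ suffice whenever a match exists. The typical case is different. For a fixed number of contexts, a uniformly random CDAF without self-attacks has, with probability tending to one, the extensions of a VAF on the same arguments, although its defeat function is almost never that of a VAF.
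\end{abstract}

\noindent\textbf{Keywords:} abstract argumentation $\cdot$ value-based argumentation $\cdot$ signatures $\cdot$ succinctness

\section{Introduction}\label{sec:intro}

A Dung framework determines one set of extensions under each semantics \cite{dung}. A value-based argumentation framework (VAF) determines many, because each audience ranks the values and discards the attacks that run against its ranking \cite{bc}. The context-dependent argumentation frameworks (CDAFs) of Sadowski and Chudziak let each context discard any attacks it likes \cite{lens,sc}.

The case for the new model rests on its being able to say something that values cannot. Sadowski and Chudziak decide in polynomial time whether a VAF reproduces the \emph{defeats} of a CDAF, and find on small random instances that this is rare \cite{sc}. They ask for a similar criterion for reproducing the \emph{extensions} of all contexts. Both problems keep the arguments and attacks of the CDAF. A negative answer therefore leaves open that the same outcomes have a value-based model on another graph. We remove this restriction, as is usual when argumentation formalisms are compared \cite{ddlw}, and call a family of outcomes \emph{expressible} if some VAF produces it. An inexpressible family is in particular not realisable on the given graph; we do not otherwise address the fixed-graph problem.

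Three questions follow. First, which families are expressible? We give exact criteria for the stable and the preferred semantics. Second, what does expressing them cost? Recognising an explicitly listed family is NP-complete, and the smallest VAF can be exponentially larger than the CDAF. Third, how common is expressibility? In the random model of \cite{sc}, with a fixed number of contexts, its probability tends to one.

The closest work is that of Dunne, Dvo\v{r}\'ak, Linsbichler, and Woltran, who characterise the extension sets of a single framework, its \emph{signature} \cite{ddlw}. Their stable and preferred theorems are the one-context case of ours. We borrow their use of self-attacking arguments to encode clauses, a device also found in translations between semantics \cite{dw}; the power of such rejected arguments is studied in \cite{hidden}. Two-dimensional signatures compare two semantics on one framework \cite{twodim}, whereas we vary the audience. Airiau et al.\ explain a profile of defeat graphs by values \cite{airiau}, and Zaninotto et al.\ recover preferences from one labelling of a given graph \cite{zyov}. A separation of outcomes appears in \cite{lens}, for a fixed attack relation and with suppressed attacks inverted. The existence of extensions in random frameworks is studied in \cite{vega,gao}.

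Section \ref{sec:criterion} proves the criteria and applies them to a five-argument instance. Section \ref{sec:complexity} gives the complexity and size bounds. Section \ref{sec:random} treats random CDAFs, and Section \ref{sec:open} collects the remaining questions.

\section{Preliminaries}\label{sec:prelim}

An \emph{argumentation framework} (AF) is a finite directed graph of arguments and attacks \cite{dung}. A set $E$ is \emph{conflict-free} if it contains no attack, and it \emph{defends} $a$ if it attacks every attacker of $a$. It is \emph{admissible} if it is conflict-free and defends its members, and \emph{complete} if it also contains all that it defends. The \emph{grounded} extension is the least complete set. The \emph{preferred} extensions are the maximal admissible sets, equivalently the maximal complete sets. A \emph{stable} extension is a conflict-free set that attacks every other argument. Stable extensions are preferred.

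A VAF gives each argument of an AF a value, and an \emph{audience} is a strict total order on the values. An attack is a \emph{defeat} for the audience unless its target has a strictly higher value than its source. Extensions are computed from the defeats. As in \cite{sc}, cycles within one value are allowed, including self-attacks.

A CDAF $\langle \Args,R,\Contexts,\delta\rangle$ adds to an AF $\langle\Args,R\rangle$ a non-empty finite set $\Contexts$ of contexts and a map $\delta\colon\Contexts\times R\to\{0,1\}$. The framework $AF_c$ keeps the attacks with $\delta(c,\cdot)=1$ and deletes the others. We put $n=|\Args|$ and $k=|\Contexts|$. The CDAF is \emph{representable} if one VAF on $\langle\Args,R\rangle$ has each $AF_c$ as the defeat graph of an audience \cite{sc}.

\begin{definition}[expressibility]
A \emph{profile} is a tuple $\Prof=(\Prof_c)_{c\in\Contexts}$ of finite families of finite sets, called its extensions. The $\sigma$-profile of a CDAF is $(\sigma(AF_c))_{c\in\Contexts}$. A VAF \emph{expresses} $\Prof$ under the semantics $\sigma$ if, for each $c$, some audience $\succ_c$ has exactly the $\sigma$-extensions $\Prof_c$.
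\end{definition}

We write $A$ for the union of all extensions of $\Prof$. Arguments of the VAF outside $A$ are \emph{auxiliary}, and a self-attacking auxiliary argument is a \emph{guard}.

It matters that extensions are compared exactly. If accepted auxiliary arguments could be projected away, the usual flattening of attacks on attacks \cite{meta} would simulate every CDAF. One replaces each attack $(a,b)$ by a path $a\to u\to u'\to b$ within one value, and attacks $u'$ by a switch with a value of its own.

No defeat runs from a lower value to a higher one. We use this through a form of directionality \cite{bg}.

\begin{lemma}\label{lem:dir}
Let $Q$ be a set of arguments of an AF that is not attacked from outside.
\begin{itemize}
\item[(i)] If $E$ is admissible, so is $E\cap Q$.
\item[(ii)] If $E$ and $F$ are preferred and $(E\cup F)\cap Q$ is conflict-free, then $E\cap Q=F\cap Q$.
\end{itemize}
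\end{lemma}

\begin{proof}
The attackers of $E\cap Q$, and their attackers, lie in $Q$. This gives (i). In (ii), $Y=(E\cup F)\cap Q$ is admissible by (i). No member of $E\setminus Q$ attacks $Y$. If $y\in Y$ attacked $E$, then $E\cap Q\subseteq Y$ would attack $y$. So $E\cup Y$ is admissible, and $Y\subseteq E$. Likewise $Y\subseteq F$.
\end{proof}

\section{Expressibility and Its Criterion}\label{sec:criterion}

Under the grounded semantics, a profile is expressible iff each $\Prof_c$ has exactly one member. Let each $a\in A$ be attacked only by a guard with its own value, and rank that guard above $a$ exactly when $a$ is to be rejected. The contexts begin to constrain one another when the semantics allows several extensions.

\subsection{The criterion}

Two arguments of $A$ are \emph{rivals} if no extension of any context contains both. A \emph{ranking} of $\Prof$ is a partition of $A$ into classes, together with a strict total order $\succ_c$ on the classes for each context. Arguments are compared through their classes, and $\succeq_c$ allows equality. A VAF that expresses $\Prof$ \emph{induces} a ranking, with one class for each value that occurs in $A$.

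Fix a ranking. For a class $X$ and a set $E\subseteq A$, put
\[
E^{>X}_c=\{a\in E: a\succ_c X\},\qquad E^{\ge X}_c=\{a\in E: a\succeq_c X\}.
\]
The sets $E^{\ge X}_c$ with $E\in\Prof_c$ are the \emph{$X$-stubs of $c$}. An \emph{$X$-stub} is an $X$-stub of some context. The \emph{scope} of $E\in\Prof_c$ at $X$ is
\[
U_c(X,E)=\bigcup\{F^{\ge X}_c : F\in\Prof_c,\ F^{>X}_c=E^{>X}_c\}.
\]
It consists of the choices that $E$ makes above $X$ and the members of $X$ that these choices leave available.

A pair $(a,b)\in A\times A$ is \emph{permitted} if $b\succ_d a$ in every context $d$ that has an extension containing both. We say that $a$ \emph{beats} $b$ in $c$ if $(a,b)$ is permitted and $a\succeq_c b$. Pairs of rivals are always permitted, and members of one extension of $c$ never beat each other in $c$.

\begin{definition}[conditions on a ranking]\label{def:cond}
The following conditions range over all contexts $c$, classes $X$, and extensions $E\in\Prof_c$.
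\begin{itemize}
\item[(D)] \emph{Divergence:} if $F\in\Prof_c$ and $F\ne E$, then the $\succ_c$-highest class on which they differ contains rivals $a\in E$ and $b\in F$.
\item[(J)] \emph{Joins:} if $Y\subseteq U_c(X,E)$ is a union of $X$-stubs and $Y\cap X$ contains no two rivals, then some member of $\Prof_c$ contains $E^{>X}_c\cup Y$.
\item[(T)] \emph{Tightness:} every $b\in A\setminus E$ is beaten in $c$ by a member of $E$.
\item[(G)] \emph{Grafting:} if $F\subseteq E^{>X}_c\cup X$ is an extension of any context, and no member of $E^{>X}_c$ beats a member of $F\cap X$ in $c$, then $E^{>X}_c\cup F\in\Prof_c$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:criterion}
Let $\Prof$ be a profile.
\begin{itemize}
\item[(a)] $\Prof$ is expressible under the preferred semantics iff every $\Prof_c$ is non-empty and some ranking satisfies (D) and (J).
\item[(b)] If the empty set is not an extension of $\Prof$, then $\Prof$ is expressible under the stable semantics iff some ranking satisfies (T) and (G).
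\end{itemize}
In both cases, an expressible profile is expressed by a VAF with at most $(2|A|+1)2^{|A|}$ arguments.
\end{theorem}

The case omitted from (b) is trivial. The empty set is stable only in the empty AF, so every $\Prof_c$ must then be $\{\emptyset\}$.

For one context, a single class suffices. Condition (D) then says that the family is incomparable and conflict-sensitive, and (T) that it is incomparable and tight, which are the conditions of \cite{ddlw}. Conditions (J) and (G) describe how an outcome of one audience forces an outcome on another. The next lemma confirms that they add nothing within one context.

\begin{lemma}\label{lem:basic}
Fix a ranking, a class $X$, and $E\in\Prof_c$.
\begin{itemize}
\item[(i)] Assume (D). Then $\Prof_c$ is an antichain. If $F\in\Prof_c$ and $F^{>X}_c\subseteq E$, then $F^{>X}_c=E^{>X}_c$. If two members of $\Prof_c$ differ by exchanging $a$ for $b$, then $a$ and $b$ share a class.
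\item[(ii)] Assume (D). Then (J) holds at $(c,X,E)$ if $U_c(X,E)\subseteq E$, or if every $X$-stub inside $U_c(X,E)$ is an $X$-stub of $c$.
\item[(iii)] Assume (T). Then (G) holds at $(c,X,E)$ for every $F\in\Prof_c$.
\end{itemize}
\end{lemma}

\begin{proof}
The rivals in (D) lie in $E\setminus F$ and $F\setminus E$, which gives all of (i). The first case of (ii) is immediate. In the second, the stubs inside the scope agree with $E$ above $X$ by (i), so any two of them contain rivals in $X$. Hence $Y$ is empty or a single such stub. For (iii), an argument $b\in E^{>X}_c\setminus F$ would be beaten by some $a\in F$. Then $a$ lies above $X$, so $a\in E$, which is impossible. Thus $E^{>X}_c\cup F=F$.
\end{proof}

\subsection{Proof of the criterion}

\paragraph{Divergence is necessary under both semantics.}
Take the ranking induced by a VAF that expresses $\Prof$ under either semantics. An attack within a class succeeds for every audience, so its ends are rivals. Let $X$ be the highest class on which $E,F\in\Prof_c$ differ. Apply Lemma \ref{lem:dir}(ii) to the arguments of the VAF ranked at least as high as $X$. It gives a defeat between a member of $E\setminus F$ and a member of $F\setminus E$, both ranked at least as high as $X$. Both therefore lie in $X$, and they are rivals.

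\paragraph{Preferred semantics: necessity.}
Preferred extensions always exist, so only (J) remains. Let $T=E^{>X}_c$ and let $Y$ be as in (J). It suffices to show that $T\cup Y$ is admissible in $c$. We have $Y\subseteq T\cup X$, and $T$ is admissible by Lemma \ref{lem:dir}(i). Each $a\in Y\cap X$ lies in some $F_a\in\Prof_c$ whose part above $X$ is $T$. So $a$ has no conflict with $T$. There is no attack within $Y\cap X$, since it contains no rivals.

Now let $h$ defeat $a\in Y\cap X$ in $c$. If $h$ is ranked above $X$, then $F_a$ defeats $h$ through a member of $T$. Otherwise $h$ has the value of $X$ and defeats $a$ in every context. Choose a stub $G^{\ge X}_d\subseteq Y$ that contains $a$, where $G\in\Prof_d$. Some $g\in G$ defeats $h$ in $d$, so $g\in G^{\ge X}_d\subseteq T\cup X$. Hence $g\succeq_c X$, and $g$ also defeats $h$ in $c$.

\paragraph{Preferred semantics: sufficiency.}
Use the classes as values, and let rivals in the same class attack each other. For each class $X$, each $a\in X$, and each $B\subseteq A$, add up to two guards. Each attacks itself and $a$, and is attacked by the members of $B$.
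\begin{itemize}
\item The \emph{fixed} guard has value $X$. It is present iff $B$ meets every $X$-stub that contains $a$.
\item The \emph{movable} guard has its own value. Audience $c$ places it in the gap directly above $X$ if $B$ meets $F^{>X}_c$ for every $F\in\Prof_c$ that contains $a$. Otherwise it places the guard below all classes.
\end{itemize}
Audience $c$ orders the classes by $\succ_c$, and guards in the same gap arbitrarily.

Guards lie in no conflict-free set, and each $a\in A$ defeats its own defeaters in $A$. We claim that $Z\subseteq A$ is admissible in $c$ iff, for every class $X$ and every $a\in Z\cap X$:
\begin{enumerate}
\item $Z\cap X$ contains no two rivals;
\item $Z^{\ge X}_c$ includes an $X$-stub that contains $a$;
\item $Z^{>X}_c$ includes $F^{>X}_c$ for some $F\in\Prof_c$ that contains $a$.
\end{enumerate}
Item 1 is conflict-freeness. If item 2 holds, $Z$ defeats every fixed guard of $a$. If it fails, the fixed guard with $B=A\setminus Z^{\ge X}_c$ is present and $Z$ does not defeat it. The same reasoning with $B=A\setminus Z^{>X}_c$ shows that item 3 is defence against the movable guards. This proves the claim.

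Every member of $\Prof_c$ satisfies the three items. Conversely, let $Z$ be admissible. We descend through the classes and show that $Z^{\ge X}_c$ lies in a member of $\Prof_c$. By induction $Z^{>X}_c\subseteq E$ for some $E\in\Prof_c$; at the top class any $E$ will do. Item 3 and Lemma \ref{lem:basic}(i) give $Z^{\ge X}_c\subseteq U_c(X,E)$. Let $Y$ be the union of the $X$-stubs inside $Z^{\ge X}_c$. By item 2, $Y\cap X=Z\cap X$. By item 1 and (J), some member of $\Prof_c$ contains $E^{>X}_c\cup Y$, and hence $Z^{\ge X}_c$.

So every admissible set lies in a member of the antichain $\Prof_c$, and the preferred extensions are exactly $\Prof_c$.

\paragraph{Stable semantics: necessity.}
In the induced ranking, every attack within $A$ is permitted, because extensions are conflict-free. This gives (T). For (G), let $T=E^{>X}_c$ and $Z=T\cup F=T\cup(F\cap X)$. The set $T$ is conflict-free in $c$. The set $F\cap X$ contains no attack, since its members share a value. It cannot defeat $T$, which is ranked higher, and by assumption $T$ does not defeat it. So $Z$ is conflict-free in $c$.

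Let $h\notin Z$ be any argument of the VAF. If $h$ is ranked above $X$ in $c$, then $h\notin E$, and $E$ defeats $h$ through a member of $T$. Otherwise, use that $F$ is stable in some context, so that some member of $F$ attacks $h$. In $c$ this member is ranked at least as high as $X$, and the attack succeeds. Thus $Z\in\Prof_c$.

\paragraph{Stable semantics: sufficiency.}
Use the classes as values and all permitted pairs as attacks. For every $B\subseteq A$ that meets all extensions of all contexts, add a guard $h_B$ with its own value. It attacks only itself and is attacked by the members of $B$. Note that $h_A$ exists.

If $\Prof_c$ is empty, audience $c$ places all guards on top, and there is no stable extension. Otherwise it places $h_B$ directly below the highest class $X$ such that $B$ meets $E^{\ge X}_c$ for all $E\in\Prof_c$. The lowest class has this property, so $X$ exists. By (T) and this placement, every member of $\Prof_c$ is stable.

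Suppose that $Z\notin\Prof_c$ is also stable. Then $Z\subseteq A$. Let $X$ be the highest class for which $Z^{\ge X}_c$ is not an $X$-stub of $c$, and choose $E\in\Prof_c$ with $E^{>X}_c=Z^{>X}_c$. Put $B=A\setminus Z^{\ge X}_c$. An $X$-stub of $c$ defeats all other members of $A^{\ge X}_c$, so it cannot be a proper subset of $Z^{\ge X}_c$. Hence $B$ meets every $X$-stub of $c$.

If $h_B$ existed, it would therefore be ranked above all classes below $X$, and $Z$ would not defeat it. So $B$ misses an extension $F$ of some context, that is, $F\subseteq Z^{\ge X}_c$. As $Z$ is conflict-free, (G) gives $E^{>X}_c\cup F\in\Prof_c$. This stable set is contained in $Z$ and so equals $Z$, a contradiction.

The two constructions use at most $2|A|2^{|A|}$ and $2^{|A|}$ guards. This completes the proof of Theorem \ref{thm:criterion}. \qed

\subsection{A worked instance}\label{sec:worked}

The simplest inexpressible profile has $\Prof_1=\{\{a\},\{b\}\}$ and $\Prof_2=\{\{a,b\}\}$. It violates (D): the first context must choose between two arguments that the second accepts together.

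A less obvious failure occurs on $P=\{0,1,2,3,4\}$. Writing $ij$ for $\{i,j\}$, let
\[
\Fam_1=\{01,12,23,34\},\qquad \Fam_2=\{12,23,34,40\}.
\]
This is the stable and the preferred profile of a CDAF with mutual attacks only. Non-neighbours on the five-cycle conflict in both contexts, $4$ and $0$ conflict in the first, and $0$ and $1$ in the second. The rivals are the non-neighbours, so any two distinct extensions contain rivals.

Exchanges force $0$ and $2$ into one class, and likewise $1$ and $3$, $2$ and $4$, and $3$ and $0$. So (D) leaves only the ranking with the single class $P$. The stub $40$ then lies in the scope of context 1, but in no member of $\Fam_1$. Both (J) and (G) fail, and no VAF of any size expresses the profile under either semantics.

Under the preferred semantics, this second kind of failure disappears when the contexts share $O(\log k)$ further uncontested arguments. For a set $W$ disjoint from $A$, let $\Prof+W$ be obtained by adding $W$ to every extension.

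\begin{corollary}\label{cor:facts}
Let $w=|W|$ satisfy $\binom{w}{\lfloor w/2\rfloor}\ge k$. Then $\Prof+W$ is expressible under the preferred semantics iff every $\Prof_c$ is non-empty and any two distinct $E,F\in\Prof_c$ contain rivals $a\in E$ and $b\in F$.
\end{corollary}

\begin{proof}
Members of $W$ have no rivals, so (D) gives necessity. Conversely, make $A$ one class and each member of $W$ a class. Choose pairwise incomparable sets $W_c\subseteq W$, and let $c$ rank exactly $W_c$ above $A$. Then (D) holds. At a class in $W$, the scope of an extension lies inside that extension. At $A$, a scope in context $c$ contains no stub of another context $d$, since $W_d\not\subseteq W_c$. Lemma \ref{lem:basic}(ii) gives (J).
\end{proof}

\section{The Complexity Landscape}\label{sec:complexity}

Table \ref{tab:landscape} summarises two costs: deciding whether a VAF exists, and writing one down.

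\begin{table}[t]
\caption{Decision problems take an explicitly listed profile. Size is the number of arguments of a smallest expressing VAF, in the worst case over expressible CDAFs with at most $n$ arguments.}
\label{tab:landscape}
\centering
\begin{tabular}{llll}
\toprule
Problem & Semantics & Bound & Source\\
\midrule
Expressibility, any $k$ & grounded & in P & Section \ref{sec:criterion}\\
Expressibility, $k=1$ & stable, preferred & in P & \cite{ddlw}\\
Expressibility, $k\ge2$ & stable, preferred & NP-complete & Theorem \ref{thm:np}\\
Size, $k=2$ & preferred & $2^{\Theta(n)}$ & Theorems \ref{thm:criterion}, \ref{thm:size}\\
Size, $k=2$ & complete & $2^{\Omega(n)}$ & Theorem \ref{thm:size}\\
Size, $k\le n$ & stable & $2^{\Theta(n)}$ & Theorems \ref{thm:criterion}, \ref{thm:size}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Deciding expressibility}

\begin{theorem}\label{thm:np}
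Under the stable and under the preferred semantics, expressibility of an explicitly listed profile is NP-complete. Hardness holds for every fixed $k\ge2$.
\end{theorem}

\paragraph{Membership.}
Guess a ranking. Conditions (D), (T), and (G) can be checked directly. For (J), fix $c,X,E$, and let $\mathcal Z$ be the set of $X$-stubs inside the scope. Call a subfamily \emph{compatible} if its union contains no two rivals in $X$. Call it \emph{covered} if some member of $\Prof_c$ contains its union and $E^{>X}_c$. Condition (J) says that compatible families are covered.

For $Z\in\mathcal Z$ and $F\in\Prof_c$, let $\mathcal Z(Z,F)$ consist of $Z$ and all $Z'\in\mathcal Z$ such that $Z'\subseteq F$ and $\{Z,Z'\}$ is compatible. These polynomially many families are compatible. If they are all covered, then so is every compatible family, by induction on its size. Indeed, $E$ covers the empty family. From any other, remove a member $Z$ and cover the rest by some $F$; the whole family then lies in $\mathcal Z(Z,F)$.

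\paragraph{The reduction.}
We reduce from \textsc{Set Splitting}, which is NP-complete \cite{gj}. Given a non-empty collection of non-empty sets with union $\Omega$, it asks for a partition $\Omega=\Omega_1\cup\Omega_2$ such that every set meets both parts. We use contexts $1$ and $2$; further contexts can repeat one of them.

Both reductions use a set $P$ of arguments and a list of \emph{slots} $i=0,\dots,\ell$. Slot $i$ has a set $e_i\subseteq\Omega$ and two non-empty families $\Fam_{i,1},\Fam_{i,2}$ of subsets of $P$. Slot $0$ has $e_0=\emptyset$ and both families equal to $\{\emptyset\}$. With fresh arguments $M=\{t,f,m_0,\dots,m_\ell\}$, let
\[
\Prof_c=\bigl\{\{m_i,f\}:0\le i\le\ell\bigr\}\cup\bigl\{\{m_i,t\}\cup e_i\cup Y:0\le i\le\ell,\ Y\in\Fam_{i,c}\bigr\}.
\]
In both reductions, exchanges will force $P$ into one class, and each context will use a non-empty $Y$.

Suppose that a VAF expresses $\Prof$. Its induced ranking satisfies (D); let $X$ be the class containing $P$. By exchanges, all $m_i$ share a class, and so do $t$ and $f$. Apply (D) to an extension $\{m_i,t\}\cup e_i\cup Y$ with $Y\neq\emptyset$. Comparison with $\{m_0,t\}$ gives $m_0\succeq_c X$, and comparison with $\{m_i,f\}$ gives $f\succeq_c X$. Hence
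\begin{equation}\label{eq:M}
a\succeq_c X\qquad\text{for all }a\in M\text{ and }c\in\{1,2\}.
\end{equation}
We will show that $\Omega_1=\{s\in\Omega:s\succeq_1X\}$ and its complement $\Omega_2$ form a splitting.

In the other direction, a given splitting $\Omega_1,\Omega_2$ will yield the ranking
\begin{equation}\label{eq:rank}
M\succ_1\Omega_1\succ_1P\succ_1\Omega_2,\qquad M\succ_2\Omega_2\succ_2P\succ_2\Omega_1.
\end{equation}

\paragraph{Preferred semantics.}
Take $P$ from Section \ref{sec:worked}. Give each input set a slot $i\ge1$, with $\Fam_{i,c}=\Fam_c$. As before, exchanges put $P$ in one class.

Assume expressibility and fix $i\ge1$. Suppose that every $s\in e_i$ with $s\succeq_2X$ also has $s\succeq_1X$. By \eqref{eq:M}, the $X$-stub of $\{m_i,t\}\cup e_i\cup\{4,0\}$ in context 2 then lies in the scope of $\{m_i,t\}\cup e_i\cup\{0,1\}$ in context 1. No member of $\Prof_1$ contains $\{4,0\}$, so (J) fails. Hence $e_i$ meets $\Omega_2$. The symmetric argument gives some $s\in e_i$ with $s\succeq_1X$, so $e_i$ also meets $\Omega_1$.

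Conversely, consider \eqref{eq:rank}. Two extensions of one context differ on $M$ or differ only on $P$. In either case they contain rivals there, so (D) holds. We check (J) by Lemma \ref{lem:basic}(ii). At $M$, both contexts have the same stubs. At $\Omega_1$ and $\Omega_2$, the scope of $E$ lies in $E$, because $E\cap M$ determines $E\cap\Omega$. The scope at $P$ also lies in $E$, unless $E\cap M=\{m_i,t\}$ with $i\ge1$. In that case, let $c$ be the context of $E$. A stub of the other context inside the scope would contain $m_i$ and $t$, and hence the non-empty set $e_i\cap\Omega_{3-c}$. But the scope does not meet $\Omega_{3-c}$.

\paragraph{Stable semantics.}
Let $P=\{b_1,b_2\}$. One \emph{exchange slot} has $e_i=\emptyset$ and both families equal to $\{\{b_1\},\{b_2\}\}$. It puts $P$ in one class. For each input set $e$ and each $d\in\{1,2\}$, add a slot of type $(e,d)$, with $e_i=e$, $\Fam_{i,d}=\{\emptyset\}$, and $\Fam_{i,3-d}=\{\{b_d\}\}$.

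Assume expressibility and take a slot $i$ of type $(e,d)$. By (T), some $s\in\{m_i,t\}\cup e$ beats $b_d$ in context $d$. These two arguments share an extension of the other context, so $s\succeq_dX$ and $X\succ_{3-d}s$. By \eqref{eq:M}, $s\in e$. Thus $e$ meets $\Omega_d$, for both values of $d$.

Conversely, consider \eqref{eq:rank}. For (T), an argument outside $E\in\Prof_c$ has a rival in $E\cap M$, which beats it, except in two cases. In the exchange slot, the missing member of $P$ is beaten by its rival in $P$. In a slot of type $(e,c)$, the missing $b_c$ is beaten by any $s\in e\cap\Omega_c$: the two occur together only in context $3-c$, where $b_c$ is higher.

For (G), Lemma \ref{lem:basic}(iii) leaves the case $F\notin\Prof_c$. Such an $F$ contains an input set, so it meets the lowest class $\Omega_{3-c}$. If $F\subseteq E^{>X}_c\cup X$, then $X$ is that class and $E\cap M=F\cap M$. Hence $E\cap X=F\cap X$, and $E^{>X}_c\cup F=E$. This proves Theorem \ref{thm:np}. \qed

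\subsection{The size of an expressing VAF}

The constructions of Section \ref{sec:criterion} use exponentially many guards. This cannot be avoided, even when a small CDAF generates the profile.

\begin{theorem}\label{thm:size}
\leavevmode
\begin{itemize}
\item[(a)] For each $d\ge1$, some CDAF with two contexts and $14(3d+1)$ arguments has expressible preferred and complete profiles, but every VAF expressing either has at least $2^{2d}$ arguments.
\item[(b)] For each $r\ge3$, some CDAF with $r+1$ contexts and $3r+3$ arguments has an expressible stable profile, but every VAF expressing it has at least $2^{r-2}$ arguments.
\end{itemize}
\end{theorem}

In (a), the second context stops the VAF from guessing the solution of a linear system. The VAF must then compute a parity by clauses, and the classical counting argument for parity applies.

\begin{proof}[Proof of (a)]
Let $r=3d+1$. Consider the equations $x_i=w_{i-1}+w_i+w_{i+1}$ over $\mathrm{GF}(2)$, with indices modulo $r$. The sum of all $x_i$ equals the sum of all $w_i$. The $w$-variables other than $w_j$ split into $d$ consecutive triples, each of which sums to one $x_i$. So $w_j$ is the sum of $2d+1$ distinct $x$-variables, and each assignment $x$ extends to exactly one solution. Let $E_x$ be the set of literals true in that solution, and let $W$ be the set of all $w$-literals.

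\emph{The CDAF.} Take the $4r$ literals, with complementary ones attacking each other. Write each equation as eight clauses, and add the clause $v\lor\neg v$ for each of the $2r$ variables. For each clause, add an argument that attacks itself and all literals, and is attacked by the literals of the clause.

Context 1 keeps all attacks. Its non-empty admissible sets are the $E_x$, so its complete extensions are these and $\emptyset$. Context 2 keeps only the attacks of clause arguments on themselves and on $x$-literals. Its only complete extension is $W$.

\emph{Expressibility.} Let complementary $x$-literals attack each other. For each $i$, add a guard that attacks all $x$-literals and is attacked by $x_i$ and $\neg x_i$. For each assignment $x$, add a guard that attacks the $w$-literals outside $E_x$ and is attacked by the $x$-literals outside $E_x$. The $x$-literals and these guards have the first value, and $W$ has the second. A last guard, with a third value, attacks all $x$-literals.

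Audience 1 ranks the values in this order. A non-empty admissible set then contains a full assignment $x$, which defends exactly the $w$-literals of $E_x$. So the complete extensions are $\emptyset$ and the $E_x$. Audience 2 reverses the order and obtains only $W$.

\emph{The lower bound.} A VAF that expresses the complete profile also expresses the preferred one, so consider the latter. Work with the defeats of audience 1. Let $Q$ consist of the arguments ranked at least as high as the highest $w$-literal. The members of $W_0=W\cap Q$ share one value. Fix one of them, and let $x$ be one of the $2^{r-1}$ assignments that make it false.

Put $Y=(E_x\cap Q)\cup W_0$. This set is conflict-free. Indeed, an attack within $W_0$ would also succeed in context 2. Any other two members share an extension of context 1, since each $w_j$ depends on at least three $x$-variables. But $Y$ properly contains $E_x\cap Q$, so by Lemma \ref{lem:dir}(ii) it lies in no preferred extension. As $E_x\cap Q$ is admissible, some literal $\ell\in W_0$ has a defeater $h_x$ that $Y$ does not defeat.

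All defeaters of $h_x$ lie in $Q$. So the literals among them are $x$-literals that are false under $x$. The assignments that falsify all these literals form a subcube, which contains $x$ and is determined by $h_x$. For $x'$ in this subcube, $E_{x'}$ does not defeat $h_x$, so $\ell$ is false. A parity of $2d+1$ variables is constant on a subcube only if all those variables are fixed. Thus one argument serves as $h_x$ for at most $2^{r-2d-1}$ assignments, and there are at least $2^{2d}$ such arguments.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{The CDAF.} The arguments are $z,\bar z,g$ and $a_i,\bar a_i,b_i$ for $1\le i\le r$. Context $0$ has the attacks $a_i\leftrightarrow\bar a_i$, $a_i\to b_i$, and $z\leftrightarrow\bar z$, and attacks on $g$ from $g,a_1,a_2,\bar z$. A \emph{selection} takes $\{a_i\}$ or $\{\bar a_i,b_i\}$ for each $i$, and one of $z,\bar z$. It is \emph{bad} if it contains $\bar a_1,\bar a_2,z$. The stable extensions of context $0$ are the selections that are not bad. In context $i\ge1$, the only attacks run from $z$ to all arguments outside $F_i=\{z,a_i,b_i\}$. So $F_i$ is the only stable extension.

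\emph{Expressibility.} Take the classes $\{a_i,\bar a_i\}$, $\{b_i\}$, and $\{z,\bar z\}$. Context $0$ ranks each $a_i$ above $b_i$ and puts $\{z,\bar z\}$ last. Context $i$ begins with $\{b_i\}\succ_i\{a_i,\bar a_i\}\succ_i\{z,\bar z\}$. The two-element classes consist of rivals. The pairs $(a_i,b_i)$, and $(z,u)$ for $u\in A\setminus\{z\}$, are permitted. This gives (T).

For (G), we need only consider $F\notin\Prof_c$, and then the inclusion in its hypothesis never holds. In context $0$ it would force $X=\{z,\bar z\}$ and put both $a_i$ and $b_i$ in one selection. In context $i$, the set $F\setminus F_i$ meets at least two classes.

\emph{The lower bound.} Take any expressing VAF. Two extensions of context $0$ differ by exchanging $z$ and $\bar z$. So these arguments defeat each other and share a value.

Let $u$ be a $\succ_0$-lowest argument among all $a_i$ and $b_i$, and choose $j$ with $u\notin F_j$. Some member of $F_j$ attacks $u$. Each member of $F_j$ shares an extension of context $0$ with $u$, so the attacker is strictly below $u$ in that context. It must therefore be $z$. Hence all $a_i$ and $b_i$ are above $z$ in context $0$.

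Let $Z$ be one of the $2^{r-2}$ bad selections. Any two of its members share an extension of context $0$, so $Z$ is conflict-free there. It is not stable, so it fails to defeat some $h\notin Z$, and $h\ne\bar z$. Exchanging $z$ for $\bar z$ makes $Z$ stable, so $\bar z$ defeats $h$. Thus $h$ is ranked no higher than $z$. It follows that $h$ lies in no $F_i$, and that every attack on $h$ from an $F_i$ succeeds in context $0$.

Each $F_i$ is stable in context $i$ and so attacks $h$, while no member of $F_i\cap Z$ does. So exactly one of $a_i,b_i$ attacks $h$, namely the one outside $Z$. Hence $h$ determines $Z$, and there are at least $2^{r-2}$ such arguments.
\end{proof}

\section{How Common Is Expressibility?}\label{sec:random}

We use the null model of \cite{sc}, the uniform distribution on CDAFs without self-attacks. Each ordered pair of distinct arguments is absent or carries one of the $2^k$ activation patterns. These $2^k+1$ options are equally likely, independently for all pairs.

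Representability has probability $2^{-\Omega(n^2)}$ in this model. Each unordered pair is, with constant probability, a mutual attack that some context suppresses in both directions, and no audience does that. Expressibility behaves in the opposite way.

\begin{theorem}\label{thm:random}
Fix $k$ and let $n\to\infty$. With probability tending to one, a uniformly random CDAF without self-attacks has its grounded, complete, preferred, and stable profiles expressed by one VAF with the same $n$ arguments and $k+2$ values. The attack relation of the VAF may differ from $R$, and the audiences may depend on the semantics.
\end{theorem}

These profiles are not degenerate. Each $AF_c$ is a random digraph with constant arc probability, and such a digraph has a stable extension with probability tending to one \cite{vega}. The theorem holds because the extensions barely overlap. Call $(c,S)$ a \emph{solution} if $S$ is stable in $AF_c$.

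\begin{lemma}\label{lem:random}
For fixed $k$, the following hold with probability tending to one.
\begin{itemize}
\item[(i)] The complete extensions of each context are its stable extensions and $\emptyset$.
\item[(ii)] Every solution has at least two arguments, and at least $k+1$ arguments lie in no solution.
\item[(iii)] Every solution has a \emph{private} argument, which lies in no other solution.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Assume (i)--(iii). Choose a private argument of each solution as its \emph{marker}. Choose $k+1$ arguments that lie in no solution, and name them $h$ and $h_c$ for $c\in\Contexts$. Let $B$ be the set of all arguments other than these $k+1$. The attacks are as follows.
\begin{itemize}
\item The marker of $(c,S)$ attacks $h$, $h_c$, and all of $B\setminus S$.
\item The argument $h$ attacks itself and all of $B$.
\item Each $h_c$ attacks itself and the markers of the other contexts. It is attacked by all non-markers in $B$.
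\end{itemize}
The markers and $h$ have the value \emph{high}, the rest of $B$ has the value \emph{low}, and each $h_c$ has its own value. The audience for $c$ ranks high above low, and low above every $h_d$ with $d\ne c$. Each solution contains exactly one marker and is therefore conflict-free.

For the complete semantics, put $h_c$ on top. Every argument has a defeater, so $\emptyset$ is complete. A non-empty admissible set must defeat $h$, so it contains a marker. Markers of other contexts cannot be defended against $h_c$. The set therefore contains the marker of some $(c,S)$ and lies inside $S$. That marker defends all of $S$. So the non-empty complete extensions are exactly these sets $S$. The same audiences give the grounded and the preferred profile.

For the stable semantics, put $h_c$ between high and low. A stable set must defeat $h_c$, so it contains the marker of some $(c,S)$ and lies inside $S$. The set $S$ is itself stable: its marker defeats $h$, $h_c$, and $B\setminus S$, and any other member defeats the remaining $h_d$.
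\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:random}]
A pair is an attack of a given $AF_c$ with probability $p=2^{k-1}/(2^k+1)$. Put $q=1-p$. For two distinct contexts, the pair is an attack in neither with probability $\theta q$, for a constant $\theta<1$. Let
\[
L=\log_{1/q}n,\qquad \lambda_s=nq^s.
\]
All estimates are for large $n$, and constants may depend on $k$.

\emph{Step 1: sizes.} In one context, the expected number of conflict-free sets of size $s\ge1$ is
\begin{equation}\label{eq:cf}
\binom ns q^{s(s-1)}\le n\,\frac{\lambda_s^{s-1}}{s!}.
\end{equation}
For $s\ge L$ we have $\lambda_s\le1$, and these terms sum to $o(1)$.

Let $s<L$. An outside argument attacks a given $s$-set without being attacked back with probability $q^s(1-q^s)\ge pq^s$. These events are independent of each other and of the attacks inside the set. Using $y^s/s!\le e^y$ with $y=p\lambda_s/4$, the expected number of admissible $s$-sets is at most
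\[
n\,\frac{\lambda_s^s}{s!}\,e^{-p\lambda_s/2}\le n\,(4/p)^L\,e^{-p\lambda_s/4}.
\]
For a large constant $K$, this is at most $1/n$ whenever $\lambda_s\ge K\ln n$. So with probability $1-o(1)$, every non-empty admissible set is \emph{typical}, meaning that its size satisfies $1<\lambda_s<K\ln n$. There are $O(\log\log n)$ typical sizes, all below $L$ and equal to $L-O(\log\log n)$. From now on we count only typical sets.

Give an $s$-set the weight $\omega(S)=q^{s(s-1)}e^{-\lambda_s}$. It is stable in a given context with probability $q^{s(s-1)}(1-q^s)^{n-s}\le2\omega(S)$. Let $\mu_s$ be the total weight of the $s$-sets. By \eqref{eq:cf} and Stirling's formula,
\[
\mu_s\le\frac ns\cdot\frac{\lambda_s^{s-1}e^{-\lambda_s}}{(s-1)!}=O(nL^{-3/2}).
\]
Let $\mu$ be the sum of $\mu_s$ over the typical sizes. Then $\nu=L\mu/n=o(1)$. The expected total size of the typical solutions is at most $2kL\mu=o(n)$, so Markov's inequality gives (ii). By symmetry, the typical sets that contain $t$ given arguments have total weight at most $\mu(L/n)^t$.

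\emph{Step 2: complete extensions.} With probability $1-o(1)$, every argument is attacked in every context, so $\emptyset$ is complete. Let $S\neq\emptyset$ be complete but not stable. Some $u\notin S$ is not attacked by $S$. As $S$ does not defend $u$, some attacker $u'\ne u$ of $u$ is also outside $S$ and not attacked by $S$. By admissibility, neither $u$ nor $u'$ attacks $S$. For a typical $S$, all this has probability at most
\[
q^{s(s-1)}\cdot n^2q^{4s}\cdot(1-q^s+q^{2s})^{n-s-2}=O\bigl(\omega(S)L^4/n^2\bigr).
\]
The sum over all $S$ and all contexts is $o(1)$, which gives (i).

\emph{Step 3: overlaps.} Let $\tau=\lceil6K+9\rceil$. We show that with probability $1-o(1)$, distinct solutions $(c,S)$ and $(c',S')$ share fewer than $\tau$ arguments. Fix the contexts, the sizes $s\le s'$, and $t=|S\cap S'|\ge\tau$. There are $O(L^3)$ such choices, so it suffices to bound each expected count by $n^{-\Omega(1)}$.

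For typical sizes, \eqref{eq:cf} is at most $n^{K+1}$. A fraction at most $(L^2/n)^t$ of the $s'$-sets meets a given $S$ in $t$ arguments. So the expected number of pairs of conflict-free sets is at most
\[
n^{2K+2}\,(L^2q^{-t}/n)^t,
\]
with a further factor $\theta^{t(t-1)}$ if $c\ne c'$. For $t\le L/2$, the base is at most $n^{-1/3}$ and the bound is at most $1/n$. For $t>L/2$ and $c\neq c'$, the base is at most $L^2$ and the bound is $e^{-\Omega(L^2)}$.

It remains to treat $t>L/2$ and $c=c'$. Stable extensions are incomparable, so $j=s'-t\ge s-t\ge1$. Given $S$, there are at most $(Ln)^j$ choices of $S'$. The set $S'$ has $j(s'+t-1)$ ordered pairs that are not inside $S$, and $S$ must attack everything outside $S\cup S'$. So the expected number of pairs of solutions is at most
\[
2\mu_s\,(Ln)^jq^{j(s'+t-1)}=2\mu_s\,(L\lambda_{s'}q^{t-1})^j.
\]
Here $\mu_s\le n$ and the base is at most $n^{-1/2+o(1)}$, which settles $j\ge3$. For $j\le2$ the base is $O(L^3/n)$, which settles $j=2$. For $j=1$ we have $s=s'$, and an outside argument is attacked by both sets with probability $1-2q^s+q^{s+1}=1-(1+p)q^s$. This improves the bound by a factor $e^{-p\lambda_s}$, to
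\[
O(L^3)\,\frac{\lambda_s^s\,e^{-(1+p)\lambda_s}}{s!}\le O(L^3)\,(1+p)^{-s}=n^{-\Omega(1)}.
\]

\emph{Step 4: private arguments.} Assume the conclusions of Steps 1 and 3, and let $(c_0,S_0)$ be a solution with no private argument. Fix an order on $\Args$ and put $r=\lfloor L/(4\tau)\rfloor$. For $i=1,\dots,r$, let $a_i$ be the first member of $S_0$ outside $S_1\cup\dots\cup S_{i-1}$. It exists because these sets cover fewer than $L/4$ members of $S_0$. Let $(c_i,S_i)\neq(c_0,S_0)$ be a solution that contains $a_i$.

These solutions are distinct, so any two share fewer than $\tau$ arguments. Hence
\[
t_i=|S_i\cap(S_0\cup\dots\cup S_{i-1})|
\]
satisfies $1\le t_i\le L/4$. We bound the expected number of such sequences.

Fix a candidate sequence with these properties, and put $s_i=|S_i|$. For $i\ge1$, the set $S_i$ has at least $s_i(s_i-1)-t_i(t_i-1)$ ordered pairs that lie in no earlier set. An argument outside all the sets escapes attack by $S_i$ in context $c_i$ with probability $q^{s_i}$. It escapes both $S_i$ and $S_j$ with probability at most $q^{s_i+s_j-\tau}=O(L^2/n^2)$. By Bonferroni's inequality, it is attacked by all the sets with probability at most
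\[
1-\sum_{i=0}^r q^{s_i}+O(L^4/n^2).
\]
There are $n-O(L^2)$ outside arguments. The attacks on them are independent of each other and of the attacks inside the sets. Since $q^{-t_i}\le n^{1/4}$, the sequence consists of solutions with probability at most
\[
2\,\omega(S_0)\prod_{i=1}^r\omega(S_i)\,n^{(t_i-1)/4}.
\]
The sets before $S_i$ determine $a_i$ and contain at most $L^2$ arguments. The sum of the $i$th factor over all choices of $(c_i,S_i)$ is therefore at most
\[
k\sum_{t\ge1}(L^2)^{t-1}\,\mu\,(L/n)^t\,n^{(t-1)/4}=k\nu\sum_{t\ge1}(L^3n^{-3/4})^{t-1}\le2k\nu.
\]
So the expected number of sequences is at most $2k\mu(2k\nu)^r$. This tends to zero, because $\mu\le n$, $\nu=o(1)$, and $r=\Theta(\log n)$. This proves (iii).
\end{proof}

Theorem \ref{thm:random} is asymptotic, and it says nothing about the sizes $n\le5$ measured in \cite{sc}. Its VAF is built from the extensions, so it does not help to compute them. What it shows is that the rarity of representability does not carry over to outcomes once the attack relation may change.

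\section{Open Problems}\label{sec:open}

Theorem \ref{thm:criterion} does not cover the complete semantics, which \cite{ddlw} left open already for one framework. The stable lower bound of Theorem \ref{thm:size} uses a growing number of contexts, and we do not know whether two suffice. Theorem \ref{thm:np} concerns listed profiles. For a CDAF given by its graph, our criteria yield a decision procedure, but we have not determined the exact complexity. Finally, Lemma \ref{lem:random} relies on dense attacks and a fixed $k$. It would be useful to know when typical CDAFs stop being expressible as $k$ grows or the attacks become sparse.

\section{Conclusion}\label{sec:conclusion}

Under the stable and the preferred semantics, the outcomes that audiences can produce together are characterised by two conditions each on a ranking of the accepted arguments. Contexts go beyond values in two ways that no change of attack relation removes: some CDAFs have the extensions of no VAF, and others only of exponentially large ones. Neither happens for a large uniformly random CDAF with a fixed number of contexts, except with vanishing probability. The extra power of contexts shows in instances like those of Section \ref{sec:worked}, where arguments that exclude each other in one context are accepted together in another.

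\begin{thebibliography}{99}

\bibitem{dung} P.~M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence}, 77(2):321--357, 1995.

\bibitem{bc} T.~J.~M. Bench-Capon. Persuasion in practical argument using value-based argumentation frameworks. \emph{Journal of Logic and Computation}, 13(3):429--448, 2003.

\bibitem{lens} A.~Sadowski and J.~A. Chudziak. Choosing the lens: Strategic perspective activation in context-dependent argumentation. arXiv:2605.31581, 2026.

\bibitem{sc} A.~Sadowski and J.~A. Chudziak. From contexts to values: Context-dependent defeat in abstract argumentation. arXiv:2608.15536, 2026.

\bibitem{ddlw} P.~E. Dunne, W.~Dvo\v{r}\'ak, T.~Linsbichler, and S.~Woltran. Characteristics of multiple viewpoints in abstract argumentation. \emph{Artificial Intelligence}, 228:153--178, 2015.

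\bibitem{dw} W.~Dvo\v{r}\'ak and S.~Woltran. On the intertranslatability of argumentation semantics. \emph{Journal of Artificial Intelligence Research}, 41:445--475, 2011.

\bibitem{hidden} R.~Baumann, W.~Dvo\v{r}\'ak, T.~Linsbichler, C.~Spanring, H.~Strass, and S.~Woltran. On rejected arguments and implicit conflicts: The hidden power of argumentation semantics. \emph{Artificial Intelligence}, 241:244--284, 2016.

\bibitem{twodim} P.~E. Dunne, C.~Spanring, T.~Linsbichler, and S.~Woltran. Investigating the relationship between argumentation semantics via signatures. In \emph{Proceedings of IJCAI}, 2016.

\bibitem{airiau} S.~Airiau, E.~Bonzon, U.~Endriss, N.~Maudet, and J.~Rossit. Rationalisation of profiles of abstract argumentation frameworks: Characterisation and complexity. \emph{Journal of Artificial Intelligence Research}, 60:149--177, 2017.

\bibitem{zyov} A.~Zaninotto, B.~Yun, N.~Oren, and S.~Vesic. On the existence of an inverse solution for preference-based reductions in argumentation. arXiv:2604.22958, 2026.

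\bibitem{vega} W.~Fernandez de la Vega. Kernels in random graphs. \emph{Discrete Mathematics}, 82:213--217, 1990.

\bibitem{gao} Y.~Gao. A random model for argumentation framework: Phase transitions, empirical hardness, and heuristics. In \emph{Proceedings of IJCAI}, pages 503--509, 2017.

\bibitem{meta} S.~Modgil and T.~J.~M. Bench-Capon. Metalevel argumentation. \emph{Journal of Logic and Computation}, 21(6):959--1003, 2011.

\bibitem{bg} P.~Baroni and M.~Giacomin. On principle-based evaluation of extension-based argumentation semantics. \emph{Artificial Intelligence}, 171:675--700, 2007.

\bibitem{gj} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979. Problem SP4.

\end{thebibliography}

\end{document}
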